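# A Complete Description of the Semi-Continuous Knapsack Polyhedron under a Width Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-continuous variable ranges over two intervals separated by a gap. De Farias and Zhao described the convex hull of a knapsack set with one such variable and any number of continuous variables. We describe it for any number of semi-continuous variables that satisfy a *width condition*: after scaling by the knapsack coefficients, the gap of one variable is never longer than the upper interval of a second and the lower interval of a third together. The condition is vacuous for two semi-continuous variables. The description uses only the original variables and consists of two explicit families, which we call *chain inequalities*. Unless exactly one variable is two-valued, the condition is also necessary for these families to suffice for all right-hand sides and all choices of continuous variables. Under the condition, and for rational data, separation over the hull takes polynomial time.

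Keywords: semi-continuous variables, knapsack polyhedra, convex hull, mixed-integer programming, unit commitment problem

## 1 Introduction

Partition $N=\{1,\dots,n\}$ into sets $N^+$, $N^+_\infty$, and $N^-$. We are given coefficients $a_j$, positive on $N^+\cup N^+_\infty$ and negative on $N^-$, and bounds $u_j$, finite on $N^+$ and infinite elsewhere. For $b\in\mathbb R$ and $G\subseteq N$, let $S$ consist of the points $x\in\mathbb R^n$ with

$$\sum_{j\in N}a_jx_j\le b,\tag{1}$$

$$0\le x_j\le u_j\quad\forall j\in N,\tag{2}$$

$$x_j\in[0,p_j]\cup[l_j,u_j]\quad\forall j\in G,\tag{3}$$

where $p_j<l_j$. The variables indexed by $G$ are *semi-continuous*, and the others are *continuous*. The closed convex hull $P$ of $S$ is the *semi-continuous knapsack polyhedron*. It arises, for example, from a demand constraint over generators that have minimum output levels.

The main theorem of de Farias and Zhao [6, Theorem 1] describes $P$ when $G$ is a single index of $N^+$. They also describe $P$ when $N=N^-=G$ and all $p_j=0$ [6, Proposition 5].

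Related results are known for integer variables. Magnanti et al. [9] treated one integer variable together with bounded continuous variables. Dash et al. [5], using Agra and Constantino [1], treated two integer variables, and Wolsey and Yaman [11] treated divisible coefficients. In all these cases the continuous variables have, after scaling, coefficients 0 or 1 in every facet. Example 2 shows that this fails for two semi-continuous variables. For variables with $p_j=0$, Angulo et al. [2] described two classes of inflow sets. Constantino [4] and Grobben et al. [7] obtained exact formulations, with binary indicators, for identical bounds.

We allow unrelated coefficients, unrelated bounds, and $p_j>0$. For $j\in G$, the range of $a_jx_j$ consists of a lower interval of length $w_j^-$, a gap of length $g_j=|a_j|(l_j-p_j)$, and an upper interval of length $w_j^+$, where

$$(w_j^-,w_j^+)=\begin{cases}(a_jp_j,\ a_j(u_j-l_j))&\text{if }a_j>0,\\(\infty,\ |a_j|p_j)&\text{if }a_j<0.\end{cases}$$

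The *width condition* is

$$g_i\le w_e^++w_f^-\quad\text{for all distinct }i,e,f\in G.\tag{4}$$

It involves neither $b$ nor the continuous variables. Our main result, Theorem 1, describes $P$ explicitly under (4). It covers both of the cases from [6] quoted above, and every instance with $|G|\le2$.

We write $(d)^+=\max\{0,d\}$, and $\chi^j$ for the $j$th unit vector. An interval is open at an infinite endpoint.

Section 2 puts the problem in a symmetric form. Section 3 introduces the chain inequalities and determines which of them define facets in that form. Section 4 proves the description. Section 5 shows that (4) is the exact limit of its validity, unless exactly one variable is two-valued. Section 6 treats separation, and Section 7 lists open questions.

## 2 The Semi-Continuous Knapsack Polyhedron in Balanced Form

In this section we realize $P$ as a face of a polyhedron in which slack and excess play symmetric roles. We need one nondegeneracy assumption.

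**Assumption 1** $u_j>0$ $\forall j\in N$, and $0\le p_j<l_j\le u_j$ with $l_j$ finite $\forall j\in G$.

Let $y_j=a_jx_j$. For $j\in G$, write its domain as $D_j=[L_j,\pi_j]\cup[\lambda_j,U_j]$, with $\lambda_j-\pi_j=g_j$. We say that $j\in G$ is *down* at $y$ if $y_j\le\pi_j$, and *up* if $y_j\ge\lambda_j$. For a continuous variable, write $D_j=[L_j,U_j]$ and put $\pi_j=U_j$ and $\lambda_j=L_j$. In both cases $w_j^-=\pi_j-L_j$ and $w_j^+=U_j-\lambda_j$.

Add two continuous variables with domains $D_0=[0,\infty)$ and $D_{n+1}=(-\infty,0]$, and let $\bar N=\{0,\dots,n+1\}$. Let $X$ be the set of $y\in\prod_{j\in\bar N}D_j$ with

$$\sum_{j\in\bar N}y_j=b,\tag{5}$$

and let $Q=\operatorname{conv}(X)$. Prescribing which variables are up divides $X$ into finitely many polyhedra, its *cells*.

**Proposition 1** *$Q$ is a polyhedron of dimension $n+1$. Its recession cone is generated by the vectors $\chi^j-\chi^k$ with $U_j=\infty$ and $L_k=-\infty$. Moreover, $x\in P$ iff $(b-\sum_ja_jx_j,\ a_1x_1,\dots,a_nx_n,\ 0)\in Q$.*

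**Proof** Let $\mathcal C$ be the stated cone. Every variable has a finite bound, so the cells are pointed, and their recession cones lie in $\mathcal C$. Thus $Q\subseteq\operatorname{conv}(V)+\mathcal C$, where $V$ is the set of their vertices. Conversely, for $y\in X$ and a generator $\chi^j-\chi^k$, the point $y+\mu(\chi^j-\chi^k)$ is in $X$ for all large $\mu$. Hence equality holds.

The set $X$ projects onto $\prod_{j\in N}D_j$, and $\chi^0-\chi^{n+1}\in\mathcal C$. This gives the dimension. Finally, the face $y_{n+1}=0$ of $Q$ is closed and is the convex hull of the image of $S$. □

The *reflection* replaces $y$ by $-y$ and exchanges the roles of $0$ and $n+1$. It exchanges up with down and $w^+$ with $w^-$. It preserves the form of $X$, including the fact that each domain has a finite end and more than one point. Every statement about $X$ therefore has a reflected version.

An inequality $cy\le c^*$ is *normalized* if $0=c_0\le c_j\le c_{n+1}=1$ for all $j$. By (5), reflection turns it into a normalized inequality with coefficients $1-c_j$. A point of $X$ that satisfies an inequality at equality is *tight*.

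**Lemma 1** *Let $y$ be tight for a normalized inequality $cy\le c^*$ valid for $Q$.*

1. *If $y_0>0$, then $y_j=U_j$ when $c_j=1$, and $y_j\in\{\pi_j,U_j\}$ when $0<c_j<1$.*
2. *If $y_{n+1}<0$, then $y_j=L_j$ when $c_j=0$, and $y_j\in\{L_j,\lambda_j\}$ when $0<c_j<1$.*

**Proof** Let $y_0>0$. If $c_j>0$ and $y_j\notin\{\pi_j,U_j\}$, moving a small amount from $y_0$ to $y_j$ increases $cy$. If $c_j=1$ and $y_j=\pi_j<U_j$, raise $y_j$ to $\lambda_j$, taking a small $\epsilon>0$ from $y_0$ and the rest from $y_{n+1}$. This increases $cy$ by $\epsilon$. Statement 2 follows by reflection. □

## 3 Chain Inequalities

In this section we define the two families, prove their validity, and characterize their facets. The words *pack* and *cover* follow Atamtürk [3]. The families generalize the unlifted continuous cover and reverse cover inequalities of Marchand and Wolsey [10], as well as the inequalities of [6, Proposition 12].

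Let $(J_0,\dots,J_{m+1})$, $m\ge1$, be an ordered partition of $\bar N$ into nonempty *levels*, with $0\in J_0$ and $n+1\in J_{m+1}$. The levels $J_1,\dots,J_m$ and their variables are called *inner*. Put

$$\bar y_j=\begin{cases}L_j&\text{if }j\in J_0,\\ \pi_j&\text{if }j\text{ is inner},\\ U_j&\text{if }j\in J_{m+1},\end{cases}\qquad R=b-\sum_{j\in\bar N}\bar y_j.$$

For $1\le t<s\le m+1$ and $j\in J_t\cap G$, let

$$\theta_{js}=g_j-R-\sum_{k\in(J_1\cup\dots\cup J_{s-1})-\{j\}}w_k^-.\tag{6}$$

When positive, this is the part of the gap of $j$ that the other variables below level $s$ cannot make room for.

**Definition 1** *The partition is a* pack *if $\bar y$ is finite, $R>0$, and $\theta_{j,t+1}>0$ for all $1\le t\le m$ and $j\in J_t\cap G$.* □

For a pack and $1\le s\le m+1$, define

$$A_s=R+\sum_{k\in J_1\cup\dots\cup J_{s-1}}w_k^-,\qquad Y_s(y)=\sum_{k\in J_s\cup\dots\cup J_{m+1}}(y_k-\bar y_k).$$

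For an inner $j\in J_t\cap G$, define $v^j\in\mathbb R^{m+1}$ by $v^j_s=A_s$ for $s\le t$, and $v^j_s=-(\theta_{js})^+$ for $s>t$. These entries are finite because $\theta_{j,t+1}>0$.

Let $z^0=\bar y+R\chi^0$. Obtain $z^j$ from $z^0$ by raising $y_j$ by $g_j$ and removing the same total from the other variables. Remove first from $y_0$, then from $J_1,\dots,J_m$ in this order, each variable going down as far as its lower bound, and last from $y_{n+1}$. These points belong to $X$, and

$$Y(z^0)=0,\qquad Y(z^j)=v^j.$$

**Lemma 2** *Consider a pack and a point $y\in X$.*

1. *If no inner variable is up, then $Y(y)\le0$, with equality iff $y_k=\bar y_k$ $\forall k\notin J_0$.*
2. *Otherwise, let $j\in J_t$ be an inner variable that is up, with $t$ largest. Then $Y(y)\le v^j$. If equality holds, then $y_j=\lambda_j$, and $y_k=L_k$ for all other $k\in J_0\cup\dots\cup J_t$.*

**Proof** In case 1, $y_k\le\bar y_k$ for all $k\notin J_0$, and the statement follows. In case 2 we likewise have $Y_s(y)\le0$ for $s>t$. By (5),

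$$Y_s(y)=R+\sum_{k\in J_0\cup\dots\cup J_{s-1}}(\bar y_k-y_k).$$

A term of this sum is at most $0$ if $k\in J_0$, at most $w_k^-$ if $k$ is inner, and at most $-g_j$ if $k=j$. So $Y_s(y)\le A_s$ for $s\le t$, and $Y_s(y)\le-\theta_{js}$ for $s>t$. Since $\theta_{j,t+1}>0$, equality in coordinate $t+1$ forces equality in each of these term bounds. □

Suppose now that every inner level meets $G$. Let

$$\ell_0=R,\qquad \ell_t=\min\{g_j+w_j^-:j\in J_t\cap G\}\quad(1\le t\le m).$$

An index attaining this minimum is a *leader* of $J_t$. For a leader $j$ put $q_{ts}=(\theta_{js})^+$ and $\bar v^t=v^j$. Put also $q_{0s}=0$ and $\bar v^0=0$.

Whenever $A_s$ is finite, we have $\theta_{js}=g_j+w_j^--A_s$, and so $q_{ts}=(\ell_t-A_s)^+$. Definition 1, applied to $J_m$, shows that an inner variable can have $w_j^-=\infty$ only if it is the sole element of $J_m\cap G$. In that case $\ell_m=A_{m+1}=\infty$, the other $\ell_t$ and $A_s$ are finite, and $q_{t,m+1}=0$ for $t<m$. In all cases $\bar v^t$ does not depend on the choice of leader. Moreover, $v^j\le\bar v^t$ for $j\in J_t\cap G$, with equality iff $j$ is a leader.

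Define $\delta\in\mathbb R^{m+1}$ by the recursion

$$\delta_{m+1}=1,\qquad\delta_t=\frac1{\ell_{t-1}}\sum_{s=t+1}^{m+1}(q_{ts}-q_{t-1,s})\,\delta_s\quad(t=m,\dots,1).\tag{7}$$

**Lemma 3** *The vectors $\bar v^1,\dots,\bar v^m$ are linearly independent, and the vectors orthogonal to all of them are the multiples of $\delta$. All entries of $\delta$ are positive iff $\ell_1<\dots<\ell_m$.*

**Proof** Coordinate $s$ of $\bar v^t-\bar v^{t-1}$ equals $0$ for $s<t$. It equals $A_t+q_{t-1,t}=\ell_{t-1}>0$ for $s=t$, and $q_{t-1,s}-q_{ts}$ for $s>t$. This triangular form gives the first statement.

If $\ell_t>\ell_{t-1}$, which always holds for $t=1$, then $q_{ts}\ge q_{t-1,s}$ for all $s>t$, strictly for $s=t+1$. If $\ell_t\le\ell_{t-1}$, then $q_{ts}\le q_{t-1,s}$ for all $s>t$. The second statement follows from (7) by downward induction. □

**Definition 2** *A* pack chain *is a pack in which every inner level meets $G$ and $\ell_1<\dots<\ell_m$. With $\gamma_t=(\delta_1+\dots+\delta_t)/(\delta_1+\dots+\delta_{m+1})$, its inequality is*

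$$\sum_{t=1}^{m+1}\gamma_t\sum_{j\in J_t}(y_j-\bar y_j)\le0.\tag{8}$$

*A* cover chain *is a pack chain of the reflected set.* □

Explicitly, a cover chain has $n+1\in J_0$ and $0\in J_{m+1}$. The value $\bar y_j$ is $U_j$ on $J_0$, $\lambda_j$ on the inner levels, and $L_j$ on $J_{m+1}$. Also $R=\sum_j\bar y_j-b$, and $w^+$ replaces $w^-$ throughout. By (5), and with $\gamma_0=0$, its inequality is

$$\sum_{t=0}^m(1-\gamma_t)\sum_{j\in J_t}(y_j-\bar y_j)\le-R.\tag{9}$$

We call (8) and (9) *chain inequalities*. Both are normalized, and their inner variables are exactly those with coefficient in $(0,1)$. Substituting $y_j=a_jx_j$ and $y_{n+1}=0$ turns them into inequalities in $x$.

**Proposition 2** *Chain inequalities are valid for $Q$, and hence for $P$. A point $y\in X$ is tight for (8) iff one of the following holds:*

1. *no inner variable is up, and $Y(y)=0$;*
2. *exactly one inner variable is up, it is a leader of some $J_t$, $Y(y)=\bar v^t$, and $y_0=0$.*

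**Proof** Inequality (8) is a positive multiple of $\delta\cdot Y(y)\le0$. By Lemma 2, either $Y(y)\le0$ or $Y(y)\le v^j\le\bar v^t$. Since $\delta>0$ and $\delta\cdot\bar v^t=0$, (8) holds, and it is tight only if these vector inequalities are equations. Lemma 2 then gives the remaining assertions. Reflection gives the validity of (9). □

**Example 1** Let $G=\{i\}\subseteq N^+$ and $B\subseteq N^+-\{i\}$. Take $m=1$, $J_1=\{i\}$, and $J_2=B\cup N^-\cup\{n+1\}$. Then $R=b-a_ip_i-\sum_{j\in B}a_ju_j$, and we have a pack chain iff $0<R<g_i$. Inequality (8) reads

$$\Big(1-\frac R{g_i}\Big)a_i(x_i-p_i)+\sum_{j\in B}a_j(x_j-u_j)+\sum_{j\in N^-}a_jx_j\le0,$$

which is inequality (31) of [6]. □

**Remark 1** The polyhedron $Q$ is itself a semi-continuous knapsack polyhedron, up to eliminating $y_0$. It suffices to add a continuous variable $x_k$ with $a_k=-1$ to play the part of $y_{n+1}$. In any chain of the enlarged instance, $k$ lies in the level of the artificial nonpositive variable, because $\bar y_k$ must be finite and inner continuous variables have bounded domains. So the enlarged instance has the same chain inequalities as $Q$. □

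**Proposition 3** *Inequality (8) defines a facet of $Q$ iff the following three conditions hold:*

1. *$w_j^->0$ or $g_j\le R$, for each $j\in J_0\cap G$;*
2. *$w_j^+>0$ or $g_j\le q_{m,m+1}$, for each $j\in J_{m+1}\cap G$;*
3. *if an inner level $J_t$ contains a non-leader, then all its non-leaders and at least one of its leaders have $w_j^->0$, and $A_t<\ell_r<A_{t+1}$ for some $1\le r<t$.*

*The reflected conditions characterize the facets among (9).*

**Proof** Assume the conditions, and let $c'y$ be constant on the tight points. After subtracting multiples of the left-hand sides of (5) and (8), we may assume $c'_0=c'_{n+1}=0$. We must show that $c'=0$.

By condition 1, a positive amount can be moved at $z^0$ from $y_0$ to any other variable of $J_0$. By condition 2, at $z^j$ with $j$ a leader of $J_m$, a positive amount can be moved to $y_{n+1}$ from any other variable of $J_{m+1}$. These moves preserve tightness, so $c'$ vanishes on $J_0\cup J_{m+1}$.

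Let $t$ and $r$ be as in condition 3, and let $j$ be a leader of $J_r$. The amount $\ell_r-A_t$ that $z^j$ removes from $J_t$ can be redistributed so that every $k\in J_t$ with $w_k^->0$ lies in the interior of $[L_k,\pi_k]$. These variables therefore share one value of $c'$. It follows that $\max_k|c'_k|$ is attained at a leader $i$.

Comparing $z^i$ with $z^0$ gives $g_ic'_i=\sum_k\mu_kc'_k$, where $\mu\ge0$, $\sum_k\mu_k=g_i$, and $\mu_0=R$. Thus $g_i|c'_i|\le(g_i-R)|c'_i|$, and $c'=0$.

Conversely, suppose that $I$ is a nonempty proper subset of a level, and that $\sum_{k\in I}y_k$ is determined by $Y(y)$ at tight points. Since $0,\bar v^1,\dots,\bar v^m$ are affinely independent, this sum is then an affine function of $Y(y)$ on the face. The resulting equation has unequal coefficients within a level, so it is independent of (5) and (8), and the face is not a facet. We find such a set $I$ whenever a condition fails.

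Tight points satisfy $\sum_{k\in J_0}(y_k-L_k)\le R$ and $\sum_{k\in J_{m+1}}(U_k-y_k)\le q_{m,m+1}$. So a variable that violates condition 1 or 2 is constant on the face. The same is true of an inner non-leader with $w_k^-=0$.

In the remaining cases, let $I$ be the set of non-leaders of a level $J_t$ that violates condition 3. They equal $\pi_k$ when $Y(y)=0$, and $L_k$ when $Y(y)=\bar v^r$ with $r\ge t$. When $Y(y)=\bar v^r$ with $1\le r<t$, no variable of $J_t$ is up, and

$$\sum_{k\in J_t}(\pi_k-y_k)=q_{rt}-q_{r,t+1}.$$

This determines the sum over $I$ if all leaders of $J_t$ have $w_k^-=0$. It also does so if $\ell_r\notin(A_t,A_{t+1})$, since the right-hand side is then $0$ or $\sum_{k\in J_t}w_k^-$. □

**Example 2** Let $x_1\in[0,1]\cup[3,4]$, $x_2\in[0,1]\cup[5,6]$, $x_3\in[0,1]$, $x_4\in[0,2]$, and

$$x_1+x_2+x_3+x_4\le6.$$

Take the levels $\{0\},\{1\},\{2,3\},\{4,5\}$. Then $R=1$, $(A_1,A_2,A_3)=(1,2,4)$, $(\ell_1,\ell_2)=(3,5)$, and $\delta=(\frac13,\frac13,1)$. Inequality (8) becomes

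$$x_1+2x_2+2x_3+5x_4\le15.$$

It is tight at $(1,1,1,2)$, $(3,1,0,2)$, $(3,0,1,2)$, and $(0,5,0,1)$, so it defines a facet of $P$. The two continuous variables have different nonzero coefficients, although $a_3=a_4$. □

## 4 The Convex Hull

In this section we prove that the chain inequalities suffice under (4), and we draw two consequences. As in Dash et al. [5], we study a facet through the distinct values of its coefficients. The main step compares a tight point that has slack with one that has excess.

**Theorem 1** *Suppose that (4) holds. Then $Q$ is described by (5), the bounds $L_j\le y_j\le U_j$, and the chain inequalities. Consequently,*

$$P=\{x\in\mathbb R^n: x\text{ satisfies (1), (2), (8), and (9)}\}.$$

*If $g_i\le w_j^+$ for all distinct $i,j\in G$, then (9) can be omitted. If $g_i\le w_j^-$ for all distinct $i,j\in G$, then (8) can be omitted.*

**Proof** By Propositions 1 and 2, it suffices to consider a facet $cy\le c^*$ of $Q$ that is not defined by a bound, and to show that a chain inequality defines it.

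*Step 1: two tight points.* For each $j$ there is a tight point with $y_j<U_j$. Raising $y_j$ there at the expense of $y_{n+1}$ shows that $c_j\le c_{n+1}$. Similarly, $c_j\ge c_0$. As $c$ is not constant, we may use (5) and scaling to normalize it. Since we have a facet, the following holds:

(∗) Every linear equation without a $y_0$ term that holds at all tight points is a multiple of $cy=c^*$.

Choose tight points $y^0$ and $y^1$ with $y^0_0>0$ and $y^1_{n+1}<0$. Let $K=\{j\in G:0<c_j<1\}$, and let $T^0$ and $T^1$ be the sets of indices in $K$ that are up at $y^0$ and at $y^1$.

By Lemma 1, $y^1_i-y^0_i=g_i$ for $i\in T^1-T^0$. Every other index $j$ has $y^0_j=U_j$ or $y^1_j=L_j$. Hence, by (5),

$$\sum_{i\in T^1-T^0}g_i=\sum_{j\notin T^1-T^0}(y^0_j-y^1_j),\tag{10}$$

where all terms on the right are nonnegative. The term of $j=0$ is positive, so $T^1-T^0\ne\emptyset$. Again by Lemma 1, the term of $e\in T^0$ is at least $w_e^+$, and the term of $f\in K-T^1$ is at least $w_f^-$.

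*Step 2: $T^0=\emptyset$ or $T^1=K$.* Assume that $T^0$ and $K-T^1$ are both nonempty.

Suppose first that $T^1-T^0=\{i\}$. Distinct indices $e\in T^0$ and $f\in K-T^1$ would give $g_i>w_e^++w_f^-$ by (10), contradicting (4). So $T^0=K-T^1=\{e\}$ for some $e$, and therefore $K=\{i,e\}$.

Let $y$ be tight. If $i$ is down at $y$, then $y_j\le y^0_j$ whenever $c_j>0$. The equation $cy=cy^0$ then forces $(y_i,y_e)=(\pi_i,U_e)$. If $i$ is up at $y$, then $y_j\ge y^1_j$ whenever $c_j<1$. The equation $\sum_j(1-c_j)(y_j-y^1_j)=0$ then forces $(y_i,y_e)=(\lambda_i,L_e)$. So all tight points satisfy a nontrivial equation in $y_i$ and $y_e$ alone. This contradicts (∗), because $c_{n+1}=1$.

Suppose next that $T^1-T^0$ contains distinct indices $i$ and $k$, with $c_i\ge c_k$. Let $e\in T^0$ and $f\in K-T^1$ be arbitrary, and let $\epsilon>0$ be small.

Since $g_i\le w_e^++w_k^-$, at $y^0$ we can raise $y_i$ to $\lambda_i$, taking $\epsilon$ from $y_0$ and the rest from $y_e$ and $y_k$. If $c_e\le c_i$, this increases $cy$ by at least $\epsilon c_i$. So $c_e>c_i$.

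Since $g_k\le w_i^++w_f^-$, at $y^1$ we can lower $y_k$ to $\pi_k$, giving $\epsilon$ to $y_{n+1}$ and the rest to $y_i$ and $y_f$. If $c_f\ge c_k$, this increases $cy$ by at least $\epsilon(1-c_k)$. So $c_f<c_k$.

It follows that $T^0$ and $K-T^1$ are disjoint. Thus $e$ is up and $f$ is down at both points. By (4), there are $\mu\in[0,w_e^+]$ and $\nu\in[0,w_f^-]$ with $\mu+\nu=g_i-\epsilon$. Put $d=g_i\chi^i-\mu\chi^e-\nu\chi^f$. Then the points

$$y^0+d-\epsilon\chi^0\qquad\text{and}\qquad y^1-d+\epsilon\chi^{n+1}$$

both belong to $X$, and their values of $cy$ add up to $2c^*+\epsilon$. This contradiction completes Step 2.

*Step 3: identification of the facet.* The two alternatives of Step 2 are reflections of each other, so assume $T^0=\emptyset$. We show that the facet comes from a pack chain.

Let $0=\gamma'_0<\dots<\gamma'_{m+1}=1$ be the distinct values of $c$. We have $m\ge1$ because $K\ne\emptyset$. Let $J_t=\{j:c_j=\gamma'_t\}$ and $\delta'_s=\gamma'_s-\gamma'_{s-1}>0$.

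By Lemma 1, the vector $\bar y$ of this partition agrees with $y^1$ on $J_0$ and with $y^0$ elsewhere. So $\bar y$ is finite, $R\ge y^0_0>0$, the point $z^0$ is tight, and

$$cy-c^*=\delta'\cdot Y(y).$$

Suppose that $\theta_{j,t+1}\le0$ for some inner $j\in J_t\cap G$. Then at $z^0$ we could raise $y_j$ by $g_j$, taking $\min\{R,g_j\}$ from $y_0$ and the rest from the other variables of $J_1\cup\dots\cup J_t$. This would increase $cy$. Hence the partition is a pack.

Validity at $z^j$ gives $\delta'\cdot v^j\le0$ for all $j\in K$. By Lemma 2, a tight point therefore has $Y(y)=0$, or $Y(y)=v^j$ for some $j$ with $\delta'\cdot v^j=0$. The vectors $v^j$ of one level $J_t$ are comparable coordinatewise, because by (6) each is the same monotone function of $\theta_{j,t+1}$. So each inner level contributes at most one vector orthogonal to $\delta'$.

If fewer than $m$ levels contributed, some $\delta''$ not proportional to $\delta'$ would satisfy $\delta''\cdot Y(y)=0$ at all tight points. This contradicts (∗). Thus every inner level meets $G$ and contributes a vector, which must be its largest one, $\bar v^t$. By Lemma 3, $\delta'$ is a positive multiple of $\delta$, and $\ell_1<\dots<\ell_m$. The partition is a pack chain, and the inequality is (8).

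*Step 4: the one-sided cases.* Suppose that $g_k\le w_j^+$ for all distinct $j,k\in G$, and that $T^1$ contains distinct $j$ and $k$ with $c_j\ge c_k$. At $y^1$, lower $y_k$ to $\pi_k$, giving $\epsilon$ to $y_{n+1}$ and the rest to $y_j$. This increases $cy$, which is impossible. So $|T^1|\le1$.

If $T^1=K$, then $T^1-T^0\ne\emptyset$ now gives $T^0=\emptyset$. By Step 2, $T^0=\emptyset$ in all cases, and Step 3 yields (8). The other statement follows by reflection. □

**Corollary 1** *$P$ is described by (1), (2), and the chain inequalities in each of the following cases:*

1. *$|G|\le2$;*
2. *$G\subseteq N^-$ or $G\subseteq N^+_\infty$, with arbitrary $p_j$ and $l_j$;*
3. *$\min\{w_j^-,w_j^+\}\ge\frac12\max_{i\in G}g_i$ for all $j\in G$.* □

The next corollary concerns the demand constraint of the unit commitment problem. Inequalities (11) are the cuts used in [6, Section 5]. They give the whole convex hull when the operating range of each unit is at least the minimum output of every other unit.

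**Corollary 2** *Let $0<l_j\le u_j<\infty$ $\forall j\in N$, and suppose that $u_j-l_j\ge l_k$ for all $j\ne k$. The convex hull of*

$$\Big\{\xi\in\mathbb R^n:\sum_{j\in N}\xi_j\ge d,\ \ \xi_j\in\{0\}\cup[l_j,u_j]\ \forall j\in N\Big\}$$

*is described by $0\le\xi\le u$, $\sum_j\xi_j\ge d$, and*

$$\sum_{j\in C}\frac{\xi_j}{\max\{l_j,\Delta_C\}}\ge1\quad\text{for all }C\subseteq N\text{ with }\Delta_C:=d-\sum_{j\notin C}u_j>0.\tag{11}$$

**Proof** A feasible point satisfies (11) if $\xi_j>0$ for some $j\in C$ with $l_j\ge\Delta_C$. Otherwise (11) follows from $\sum_{j\in C}\xi_j\ge\Delta_C$.

Put $y_j=u_j-\xi_j$. Then $g_j=l_j$, $w_j^-=u_j-l_j$, and $w_j^+=0$, so cover chains suffice by Theorem 1. For a cover chain let $C=N-J_{m+1}$. Then $A_s=R=\Delta_C$ for all $s$. The equation $\delta\cdot\bar v^t=0$ reads $R\gamma_t=(\ell_t-R)(1-\gamma_t)$, so $1-\gamma_t=R/\ell_t$. Hence (9) becomes

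$$\sum_{t=0}^m\ \sum_{j\in J_t\cap N}\frac{\xi_j}{\ell_t}\ge1.$$

This follows from (11) and $\xi\ge0$, because $\ell_t\le\max\{l_j,\Delta_C\}$ for $j\in J_t\cap N$. □

## 5 Necessity of the Width Condition

In this section we prove a converse to Theorem 1. Call $j\in G$ *two-valued* if $w_j^-=w_j^+=0$, that is, if $x_j$ is a scaled 0-1 variable.

**Theorem 2** *Consider semi-continuous variables, with their coefficients $a_j$, that violate (4). Suppose that the number of two-valued variables among them is not exactly one. Then one can add at most two continuous variables and choose $b$ so that (1), (2), and the chain inequalities do not describe $P$.*

**Proof** By Remark 1, it suffices to make the description of $Q$ fail after adding at most one continuous variable.

Choose distinct $i,e,f\in G$ with

$$\eta:=g_i-w_e^+-w_f^->0,$$

such that $\eta<g_e+g_f$ or $i$ is not two-valued. If no variable is two-valued, any violated triple will do. Otherwise take $e$ and $f$ two-valued and $i$ arbitrary. If $i$ is two-valued too, rename the three indices so that $g_i$ is smallest. Note that $U_e$ and $L_f$ are finite.

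We distinguish two cases.

- *Case A:* $\eta<g_e+g_f$. Choose $\rho\in(0,g_f)$ and $\sigma\in(0,g_e)$ with $\rho+\sigma=\eta$. No variable is added.
- *Case B:* $\eta\ge g_e+g_f$. Put $\rho=g_f/2$, $\sigma=g_e/2$, and $H=\eta-\rho-\sigma\ge\rho+\sigma$. Add a continuous variable $y_h\in[0,H]$.

Fix each variable of $G-\{i,e,f\}$ at a finite bound, and let $X'$ be the corresponding subset of $X$. Choose $b$ so that the point $y^0$ below satisfies (5). Then so does $y^1$, and in Case B so do $y^2$ and $y^3$. The column $y_h$ and the last two rows apply only to Case B.

| | $y_0$ | $y_i$ | $y_e$ | $y_f$ | $y_h$ | $y_{n+1}$ |
|---|---|---|---|---|---|---|
| $y^0$ | $\rho$ | $\pi_i$ | $U_e$ | $\pi_f$ | $H$ | $0$ |
| $y^1$ | $0$ | $\lambda_i$ | $\lambda_e$ | $L_f$ | $0$ | $-\sigma$ |
| $y^2$ | $0$ | $\lambda_i$ | $\pi_e$ | $L_f$ | $\sigma$ | $0$ |
| $y^3$ | $0$ | $\pi_i$ | $U_e$ | $\lambda_f$ | $H-\rho$ | $0$ |

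Call a point of $X'$ *regular* if $e$ is up and $f$ is down. Assume, for a contradiction, that (5), the bounds, and the chain inequalities describe $Q$.

*Claim.* Let $c$ satisfy $c_f>c_0$ and $c_e<c_{n+1}$, and suppose that $y^0$ and $y^1$ maximize $cy$ over $X'$. In Case B, suppose also that two distinct maximizers differ only in $y_i$ and $y_h$. Then every maximizer is regular.

Reflection exchanges $e$ with $f$ and $y^0$ with $y^1$, so it suffices to treat a maximizer $y$ at which $i$ is up. The set $\operatorname{conv}(X')$ is a face of $Q$. By LP duality, on the free coordinates $c$ is a constant vector plus a nonnegative combination of left-hand sides of bounds and chain inequalities. Each inequality used is tight at every maximizer.

One of these left-hand sides, $c'$, has $c'_f>c'_0$. It does not come from a bound, because $y^0_f<U_f$ and $y^0_0>0$. So it comes from a chain. Lemma 1, applied at $y^0$ and $y^1$, shows that $f$ and $i$ are inner and that $c'_e>0$.

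The chain is not a cover chain: by the reflection of Proposition 2, no inner variable would be down at $y^1$, whereas $f$ is. So it is a pack chain. No inner variable is up at $y^0$, and hence $e\in J_{m+1}$. In Case B we have $c'_h=c'_i$. In both cases, then, $e$ and $n+1$ are the only free variables of $J_{m+1}$.

The variable $i$ is up at both $y$ and $y^1$. By Proposition 2, $f$ is down at $y$ and $Y(y)=Y(y^1)$. The last coordinate gives $y_e+y_{n+1}=\lambda_e-\sigma$. So $y_e\ge\lambda_e-\sigma>\pi_e$, and $y$ is regular. This proves the claim.

It remains to find, in each case, a vector $c$ as in the claim that has an irregular maximizer. We take $c_0=0$, $c_{n+1}=1$, and coefficient $0$ on the fixed variables.

*Case A.* For $\tau\in[0,1]$, let

$$c_f=\tau,\qquad c_e=1-\tau,\qquad c_i=\frac{(1-\tau)w_e^++\tau w_f^-+\sigma}{g_i}\in(0,1).$$

Then $cy^0=cy^1$. Every regular point satisfies $cy\le cy^0$. Indeed, if $i$ is down, then $y_j\le y^0_j$ for all $j\ne0$. If $i$ is up, then $y_j\ge y^1_j$ for all $j\ne n+1$.

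For $\tau=0$, irregular points satisfy the inequality strictly. If $i$ is down, then $cy\le cy^0$ holds term by term. Equality forces $y_i=\pi_i$, $y_e=U_e$, and $y_{n+1}=0$, so $y_f\le\pi_f+\rho<\lambda_f$ and the point is regular. The case in which $i$ is up follows by reflection.

For $\tau=1$ the inequality is not valid. At $y^0$, raising $y_f$ to $\lambda_f$, with $\rho$ taken from $y_0$ and the rest from $y_{n+1}$, gains $\rho$.

As in Proposition 1, validity on $X'$ amounts to finitely many conditions that are affine in $\tau$. There is one for each vertex of a cell of $X'$. There is also one, $c_j\le c_k$, for each pair of free variables with $U_j=\infty$ and $L_k=-\infty$. Here $j\in\{0,f,i\}$, $k\in\{i,e,n+1\}$, and $j\ne k$.

The conditions of regular vertices, and of pairs containing neither $e$ nor $f$, hold for all $\tau$. The others hold strictly at $\tau=0$. So the largest valid $\tau$ lies in $(0,1)$, and one of the latter conditions is an equation there. If it belongs to a vertex, that vertex is an irregular maximizer. If it belongs to a pair, then $y^0+\mu(\chi^j-\chi^k)$ is an irregular maximizer for large $\mu$. This contradicts the claim.

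*Case B.* Let

$$\kappa=\frac{g_e+w_e^+}{g_e+w_e^++g_f+w_f^-},\qquad c_i=c_h=\kappa,\qquad c_f=\frac\kappa2,\qquad c_e=\frac{1+\kappa}2.$$

Substitution gives $cy^0=cy^1=cy^2=cy^3$. For any $\mu$ we have $cy=\mu b+\sum_j(c_j-\mu)y_j$ on $X'$. Every term of this sum is maximized

- at $y^0$, with $\mu=0$, among the points with $i$ and $f$ down;
- at $y^3$, with $\mu=\kappa$, among the points with $i$ down and $f$ up;
- at $y^1$, with $\mu=1$, among the points with $i$ and $e$ up;
- at $y^2$, with $\mu=\kappa$, among the points with $i$ up and $e$ down.

So all four points are maximizers. In Case B the variable $i$ is not two-valued. Hence a small amount can be shifted between $y_i$ and $y_h$, at $y^2$ if $w_i^+>0$ and at $y^3$ if $w_i^->0$, which gives another maximizer. The claim applies, but $y^2$ is irregular. □

## 6 Optimization and Separation

In this section we show that separation over $P$ takes polynomial time under (4). The argument also works under weaker conditions, of which (4) is the case $r=1$.

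**Proposition 4** *Fix $r\ge1$. Suppose that the data are rational and that*

$$g_i\le\sum_{e\in E}w_e^++\sum_{f\in F}w_f^-\tag{12}$$

*whenever $\{i\}$, $E$, and $F$ are disjoint subsets of $G$ with $|E|=|F|=r$. Then linear optimization over $P$ reduces to $O(n^{r+1})$ continuous knapsack problems, and the separation problem for $P$ can be solved in polynomial time.*

**Proof** We maximize $cy$ over the face $y_{n+1}=0$ of $Q$, and drop the index $n+1$. Assume that this face is nonempty, which the procedure below decides when run with $c=0$. By Proposition 1, the problem is unbounded iff $c_j>c_k$ for some $j,k$ with $U_j=\infty$ and $L_k=-\infty$.

Otherwise, order the indices by nonincreasing $c_j$. Among ties, put those with $L_j=-\infty$ first and those with $U_j=\infty$ last. Perturb $c$ slightly so that it decreases strictly along this order. The perturbed problem is bounded, and it has an optimal vertex $y$ that is also optimal for $c$. No feasible change of $y$ consists only of transfers from later variables to earlier ones.

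Suppose that a down variable $i$ precedes an up variable $k$, and that between them lie a set $E$ of $r$ up variables and a set $F$ of $r$ down variables. Let $\mu$ and $\nu$ be the total amounts by which the variables of $E\cup F$ can be lowered and raised, respectively, within their present intervals. By (12), $\mu+\nu\ge\max\{g_i,g_k\}$.

If $\mu>0$, optimality gives first $y_i=\pi_i$ and then $\mu<g_i$. If $\nu>0$, it gives $y_k=\lambda_k$ and $\nu<g_k$. So $\mu<g_i$ and $\nu<g_k$ in all cases, and it follows that both $\mu$ and $\nu$ are positive. Hence $y_i=\pi_i$, $y_k=\lambda_k$, and $-\nu<g_i-g_k<\mu$. We can therefore raise $y_i$ by $g_i$, lower $y_k$ by $g_k$, and restore (5) within $E\cup F$. This change only transfers amounts to earlier variables, a contradiction.

Apply this to the first down variable and the last up variable. It shows that the set of up variables is an initial segment of $G$ with at most $r$ indices added or removed. There are $O(n^{r+1})$ such cells, and optimizing over one of them is a continuous knapsack problem.

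The vertices and extreme rays of $P$ have polynomial encoding length. For such polyhedra, polynomial-time optimization implies polynomial-time separation, see Grötschel et al. [8, Theorem 6.4.9]. □

## 7 Further Research

Theorem 2 does not cover collections with exactly one two-valued variable, and we have not determined the exact condition in that case.

The separation algorithm of Proposition 4 relies on the ellipsoid method. A combinatorial algorithm for the chain inequalities would be more useful in branch-and-cut, and we do not know whether $P$ has a compact extended formulation under (4).

Finally, optimization remains polynomial under (12) for each fixed $r\ge2$, while the chain inequalities no longer suffice in general. An explicit description for $r=2$ is the natural next case.
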